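\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SC}{\mathsf{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cell}{\mathsf{cell}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Dyes}{\mathcal{D}_{\mathtt{yes}}}
\newcommand{\Dno}{\mathcal{D}_{\mathtt{no}}}

\title{Sharp Exponents for Sample-Based Testing of\\ Monotonicity and $k$-Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the number of uniform samples needed to test whether $f\colon[n]^d\to[r]$ is $k$-monotone or $\eps$-far from it. For the hypercube ($n=2$) and $\eps$ below a small constant, Black (RANDOM 2024) proved the lower bound $\exp(\Omega(\min\{\frac{rk}{\eps}\sqrt d,d\}))$. He asked whether the complexity on hypergrids reaches $n^{\Omega(d)}$. We show that it does. We prove the lower bound $\min\{n,1+\frac{rk}{\eps\sqrt d}\}^{\Omega(d)}$ for every $n$, every $\eps$ bounded away from the trivial limit $1-1/r$, and every $k$ up to a constant times $n\sqrt d$.

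We then find the leading constant in the exponent when $d$, $1/\eps$ and $\frac{r}{\eps\sqrt d}$ tend to infinity. Up to a factor of $1/\sqrt\eps$, the sample complexity of monotonicity testing is
\[
\min\left\{\sqrt n,\ \sqrt{\frac r\eps},\ \frac{r}{\eps\sqrt d}\right\}^{(1\pm o(1))d}.
\]
The first term comes from searching for a violation, the second from a new tester, and the third from learning. Finally, on the hypercube, for fixed $k$ and $2^{-d}\le\eps\le c_k/\sqrt d$, the sample complexity of $k$-monotonicity testing is $\Theta_k((2^{kd}/\eps)^{1/(k+1)})$.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $f$ be a real-valued function on a partial order. A chain $x_1\prec x_2\prec\cdots$ is \emph{alternating} if $f(x_1)>f(x_2)<f(x_3)>\cdots$, and $f$ is \emph{$k$-monotone} if it has no alternating chain of $k+1$ points. The case $k=1$ is ordinary monotonicity. This paper concerns testers for these properties that cannot choose their queries and see $f$ only at random points.

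Goldreich, Goldwasser, Lehman, Ron and Samorodnitsky \cite{GGLRS00} showed that testing Boolean monotonicity on $\{0,1\}^d$ takes $\Theta(\sqrt{2^d/\eps})$ samples when $\eps=O(d^{-3/2})$. Black \cite{Bla24} treated all $\eps$ below a small constant. His main theorem is the lower bound
\begin{equation}\label{eq:black}
\exp\left(\Omega\left(\min\left\{\tfrac{rk}{\eps}\sqrt d,\ d\right\}\right)\right)
\end{equation}
for testing $k$-monotonicity of $f\colon\{0,1\}^d\to[r]$. This bound stops growing at $2^{\Theta(d)}$, whereas his upper bound for larger domains keeps growing with $r$, $k$ and $1/\eps$. He asked whether on $[n]^d$ there is a lower bound approaching $n^{\Omega(d)}$ as $r$ or $k$ grows.

We strengthen \eqref{eq:black} in two ways. First, we extend it to all grids and essentially all distances, which answers this question. Second, in the range $rk/\eps\gg\sqrt d$, where \eqref{eq:black} reads $2^{\Omega(d)}$, we obtain the optimal constant in the exponent. We do this for monotonicity on all grids, and for every fixed $k$ and $r$ on the hypercube.

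\subsection{Results}

Let $[n]=\{0,\dots,n-1\}$ and assume $n,d,r\ge2$. We allow $n=\infty$, which stands for measurable functions on $[0,1)^d$. Distances are Hamming distances under the uniform measure. A \emph{sample-based tester} receives independent examples $(x,f(x))$ with $x$ uniform. With probability at least $2/3$, it must accept a $k$-monotone $f$, and reject an $f$ at distance at least $\eps$ from every $k$-monotone function. Let $\SC$ be the least number of examples that suffices for $f\colon[n]^d\to[r]$, and put
\[
\lambda:=\frac{rk}{\eps\sqrt d}.
\]

\subsubsection{Sample-Based Testing on Hypergrids and in Continuous Space}

\begin{theorem}[Lower Bound for All Grids and Distances]\label{thm:general}
For every $\gamma>0$ there is $c>0$ such that, whenever $0<\eps\le1-\frac1r-\gamma$ and $k\le cn\sqrt d$,
\[
\SC\ge\tfrac14\min\{n,1+\lambda\}^{cd}.
\]
\end{theorem}

Setting $n=2$ gives \eqref{eq:black}, now for Boolean functions with any constant $\eps<1/2$. The bound becomes $n^{\Omega(d)}$ once $rk=\Omega(\eps n\sqrt d)$. Both hypotheses are close to necessary. Every function is within $1-1/r$ of a constant. Moreover, setting a function to zero outside the $k-2$ middle levels makes it $k$-monotone, so nothing is $\eps$-far once $k\ge Cn\sqrt{d\log(2/\eps)}$. (A restriction on $k$ is therefore also implicit in \eqref{eq:black}.)

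Our main result determines the exponent when $\lambda$ is large.

\begin{theorem}[Sharp Exponent]\label{thm:sharp}
For every $k\ge1$ and $\delta\in(0,1)$ there is $C$ such that the following holds for all $n,r$ whenever $d,\lambda,1/\eps\ge C$. Let
\[
\Gamma:=\min\left\{\sqrt n,\ \sqrt{\frac{rk}{\eps}},\ \frac{rk}{\eps\sqrt d}\right\}.
\]
Then $\SC\ge\Gamma^{(1-\delta)d}$. Conversely, if $k=1$ or $\Gamma=\lambda$, then $\SC\le\Gamma^{(1+\delta)d}/\sqrt\eps$. The factor $1/\sqrt\eps$ can be dropped unless $\Gamma=\sqrt n$.
\end{theorem}

For example, testing Boolean monotonicity on $[0,1)^d$ with $\eps=d^{-a}$, where $a>1/2$, takes
\[
d^{(\min\{a-1/2,\ a/2\}\pm o(1))d}
\]
samples. The bounds of \cite{Bla24} place this quantity between $2^{\Omega(d)}$ and $d^{O(d)}$.

The lower bound in Theorem~\ref{thm:sharp} is proved in Section~\ref{sec:sharp}. The upper bounds for the second and third terms of $\Gamma$ come from the next two theorems.

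\begin{theorem}[Testing Upper Bound]\label{thm:tester}
If $k=1$ and $\lambda\ge1$, then for every $n\le\infty$,
\[
\SC\le(r/\eps)^{O(1)}\cdot O\left(\tfrac r\eps\log^3\tfrac r\eps\right)^{d/2}.
\]
\end{theorem}

\begin{theorem}[Learning Upper Bound]\label{thm:learner}
For every $n\le\infty$, the $k$-monotone functions can be learned to error $\eps$, with probability $5/6$, from $O(1+\lambda)^d/\eps$ examples. Consequently $\SC\le O(1+\lambda)^{d+2}$.
\end{theorem}

Since $O(n^d\log n^d)$ examples reveal all of $f$, Theorem~\ref{thm:general} is tight up to a constant factor in the exponent whenever $\lambda\ge1$. When $\Gamma=\lambda$, Theorem~\ref{thm:sharp} says that testing and learning have the \emph{same} leading exponent. This happens, for instance, when $n\ge d$ and $\sqrt d\ll rk/\eps\le d$.

\subsubsection{Sample-Based Testing on the Hypercube at Small Distances}

\begin{theorem}[Tight Bounds for Fixed $k$]\label{thm:cube}
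For finite $n$ we have $\SC=O_k((n^{kd}/\eps)^{1/(k+1)})$. For every $k$ there is $c_k>0$ such that, if $n=2$ and $2^{-d}\le\eps\le c_k/\sqrt d$, then for every $r$,
\[
\SC=\Theta_k\left((2^{kd}/\eps)^{1/(k+1)}\right).
\]
\end{theorem}

For $k=1$ the upper bound is due to \cite{FLNRRS02}, and the lower bound extends that of \cite{GGLRS00} from $\eps=O(d^{-3/2})$ to $\eps=O(d^{-1/2})$. The upper bound in Theorem~\ref{thm:sharp} follows by applying Theorem~\ref{thm:cube}, \ref{thm:tester} or \ref{thm:learner}, according to which term of $\Gamma$ is smallest.

\subsection{Proof Overviews}

\subsubsection{The Lower Bounds}

The proof of \eqref{eq:black} uses Talagrand's random DNFs \cite{Tal96}. We replace them by one real-valued random function $\Lambda$ on the grid. It looks like independent noise to a tester with about $\min\{n,1+\beta n\}^{\Omega(d)}$ samples, and yet $\beta\sum_ix_i+\Lambda(x)$ is always monotone. Composing with a sawtooth function gives Theorem~\ref{thm:general}.

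This is a birthday argument, and it cannot give more than roughly $\lambda^{d/2}$. To go further, we divide the grid into about $\lambda^d$ cells and hide a noisy halfspace in each. As in \cite{CST14,CDST15}, its coefficients are positive in the yes case and sometimes negative in the no case, with many matching moments. Those papers use central limit theorems, whose inverse-polynomial errors are far too large against exponentially many samples. We instead perturb the noisy halfspace so that its acceptance probability is \emph{exactly} a polynomial of constant degree in each coefficient, while preserving monotonicity. The tester then has to put many samples in one cell, or else detect that $\Lambda$ is not independent noise. These options cost about $\lambda^d$ and $\min\{n,\lambda\sqrt d\}^{d/2}$ samples respectively.

\subsubsection{The Testing Upper Bound}

The tester estimates the probability of a violation along a particular random path, although it need not sample both ends of any such path. The path makes one long move in a single coordinate and polylogarithmically many moves of length $\widetilde\Theta(\eps)$ in random coordinates. The short moves make the associated operator close to one of rank $\widetilde O(1/\eps)^d$. Its quadratic form can be estimated with about the square root of that many samples. If violations are rare, we average $f$ over about $\sqrt d$ repetitions of the short moves. The result is within squared distance $O(\eps/d)$ of being monotone in any one direction, and a tensorization inequality finishes the proof.

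\subsection{Discussion and Open Questions}

The sharp exponents require $\lambda$ to be large. For $n=2$, $\lambda\ll1$ and small $\eps$, our lower bound has the same order as \eqref{eq:black}, and we do not address the logarithmic factor separating it from the upper bound of \cite{Bla24}. We also make no claims about running time. For $k\ge2$, our results give the exponent only in part of the parameter range.

\begin{question}
For fixed $k\ge2$ and $\eps\ll1/\sqrt d$, is the sample complexity of testing Boolean $k$-monotonicity on $[0,1)^d$ equal to $\min\{\lambda,\eps^{-k/(k+1)}\}^{(1\pm o(1))d}$?
\end{question}

\subsection{Related Work}

\paragraph{Sample-based monotonicity testing:} The closest works are \cite{GGLRS00,FLNRRS02,Bla24}. Recent papers study distribution-robust testers \cite{CFHS26} and testers with quantum examples \cite{Nai26}, which are different models.

\paragraph{Query-based testing:} Random paths are the standard tool for testing monotonicity with queries; see \cite{KMS18}. Our split of the variables into an address and a fiber follows earlier lower bounds such as \cite{CDLNS24}. Testing $k$-monotonicity, and its connection to disjoint alternating chains, is studied in \cite{CGGKW19,GKW19}.

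\paragraph{Directed isoperimetry:} Our tensorization inequality, Lemma~\ref{lem:tensor}, is a variant of the $L^2$ directed Poincar\'e inequalities of Ferreira Pinto \cite{Fer24} and of Fei and Ferreira Pinto \cite{FF25}. The idea of showing that the cross terms between directions are nonnegative appears in \cite{FF25} for the hypercube.

\paragraph{Learning $k$-monotone functions:} Theorem~\ref{thm:learner} uses the low-degree method \cite{LMN93,BT96,BCOST15} in a suitably chosen basis. For large $\lambda$, the downsampling approach of \cite{HY22,Bla24} gives $(rkd/\eps)^{O(d)}$. Random monotone DNFs were used against learning with error near $1/2$ in \cite{BBL98}.

\section{Preliminaries on $k$-Monotonicity}

We write $|x|=\sum_ix_i$ for grid points and $\sigma(t)=1/(1+e^{-t})$. A \emph{logistic} random variable has distribution function $\sigma$. Notation introduced inside a later section is local to it. Composing a $k$-monotone function with a monotone map, on either side, preserves $k$-monotonicity.

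\begin{fact}\label{fact:zigzag}
Let $Z\colon\{0,\dots,k(r-1)\}\to[r]$ be the sequence $0,1,\dots,r-1,r-2,\dots,0,1,\dots$ with $k$ runs. A function $f$ from a poset to $[r]$ is $k$-monotone if and only if $f=Z\circ F$ for some monotone $F$. In particular, a $k$-monotone function on a subset extends to the whole poset.
\end{fact}

\begin{proof}
Along an alternating chain of $Z\circ F$, induction gives $F(x_{i+1})>i(r-1)$ for $i\ge1$. So the chain has at most $k$ points.

Conversely, let $a(x)\le k$ be the largest size of an alternating chain all of whose points are $\preceq x$. Such a chain can be taken to end at $x$: since $x$ cannot be appended, it can replace the last point. Hence, if $x\prec y$ and $a(x)=a(y)$, then $f(x)\le f(y)$ when $a(x)$ is odd and $f(x)\ge f(y)$ when it is even. The position $F(x)$ of the value $f(x)$ within run number $a(x)$ of $Z$ is therefore monotone in $x$. To extend $F$ from a subset, take its maximum over the points $\preceq x$ of the subset, or $0$ if there are none.
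\end{proof}

\begin{fact}\label{fact:blowup}
The value of $\SC$ for finite $n$ is at most its value for $n=\infty$.
\end{fact}

\begin{proof}
Examples of $f$ can be turned into examples of $\tilde f(x)=f(\lfloor nx\rfloor)$, which is $k$-monotone if $f$ is. If $g$ is $k$-monotone on $[0,1)^d$, then $x\mapsto g((x+u)/n)$ is $k$-monotone on $[n]^d$ for every $u\in[0,1)^d$. Its distance from $f$, averaged over $u$, is the distance between $g$ and $\tilde f$. So $\tilde f$ is $\eps$-far if $f$ is.
\end{proof}

We may thus prove the lower bounds for finite $n$, and Theorems~\ref{thm:tester} and~\ref{thm:learner} for $n=\infty$.

\begin{fact}\label{fact:yao}
Suppose that $f\sim\Dyes$ is always $k$-monotone and that $f\sim\Dno$ is $\eps$-far with probability at least $9/10$. Then the laws of $\SC$ examples under $\Dyes$ and $\Dno$ have total variation distance at least $1/4$.
\end{fact}

\begin{proof}
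A tester accepts with probability at least $2/3$ under $\Dyes$ and at most $2/5$ under $\Dno$.
\end{proof}

\section{Lower Bound for All Grids and Distances}

Here we prove Theorem~\ref{thm:general}. The following lemma, proved in Section~\ref{sec:noise}, will also be used for Theorem~\ref{thm:sharp}.

\begin{lemma}[Monotone Noise]\label{lem:noise}
Let $\beta>0$ and $\kappa=\E_{u,v\in[n]}[e^{-\beta|u-v|/4}]$. There is a random function $\Lambda\colon[n]^D\to\RR$ with the following properties.
\begin{enumerate}
\item The function $\beta|x|+\Lambda(x)$ is always monotone, and each $\Lambda(x)$ is logistic.
\item For independent uniform points $x^1,\dots,x^s$, replacing the values $\Lambda(x^a)$ by $s$ fresh independent logistic variables changes the law of $(x^a,\Lambda(x^a))_{a\le s}$ by at most $2s^2\kappa^D$ in total variation.
\end{enumerate}
Moreover $\frac1n\le\kappa\le\frac1n+\frac8{\beta n}$. If $\beta\le1$, then $\kappa\le(1+\beta n)^{-c_0}$ for an absolute constant $c_0>0$.
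\end{lemma}

\subsection{The Distributions $\Dyes$ and $\Dno$}

Let $D=\lceil d/2\rceil$ and $m=\lfloor d/2\rfloor$, and write points as $(x,y)\in[n]^D\times[n]^m$. We call $x$ the \emph{address}, and $\{x\}\times[n]^m$ its \emph{fiber}. The hypothesis implies $\gamma<1$. Set
\[
\frac1q=\frac1r+\frac\gamma4,\qquad p_0=\frac{\eps}{\eps+\gamma/2},\qquad w=\frac{8\eps n\sqrt d}{\gamma^{3/2}},\qquad\beta=\min\left\{1,\frac{\gamma rk}{8w}\right\}.
\]
Then $q\le\min\{r,4/\gamma\}$, $p_0\le1-\gamma/2$, and $\beta n=\min\{n,\gamma^{5/2}\lambda/64\}$.

By Chebyshev's inequality, $|x|$ lies in some interval of length $n\sqrt{d/\gamma}$ with probability at least $1-\gamma/2$. Cut this interval into $\lfloor(1-\gamma/2)/p_0\rfloor\ge\gamma/(8\eps)$ equal pieces. The most likely piece gives an $\ell$ for which the band $B=\{x:\ell\le|x|\le\ell+w\}$ has measure at least $p_0$.

Let $R=\lceil k/2\rceil r$, and note that $q(1+\beta w)\le q\lceil k/2\rceil(1+\gamma r/4)=R$. Given $U\colon[n]^d\to(0,1)$, define $F_U\colon[n]^d\to[R]$ by
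\[
F_U(x,y)=\begin{cases}0&\text{if }|x|<\ell,\\
\lfloor q(\beta(|x|-\ell)+U(x,y))\rfloor&\text{if }x\in B,\\
R-1&\text{if }|x|>\ell+w,\end{cases}
\]
and let $f_U=F_U\bmod r$. Under $\Dyes$ we take $U(x,y)=\sigma(\Lambda(x))$. Under $\Dno$ all values of $U$ are independent and uniform in $(0,1)$.

\begin{lemma}\label{lem:yes1}
Every $f$ drawn from $\Dyes$ is $k$-monotone.
\end{lemma}

\begin{proof}
Since $\sigma$ is increasing and $1$-Lipschitz, $\beta|x|+\sigma(\Lambda(x))$ is monotone. Hence so is $F_U$. Each descent of $f_U$ along a chain increases $\lfloor F_U/r\rfloor$, so there are at most $\lceil k/2\rceil-1$ descents. An alternating chain of $k+1$ points has $\lceil k/2\rceil$.
\end{proof}

\begin{lemma}\label{lem:no1}
If $k\le cn\sqrt d$ for a small enough $c=c(\gamma)$, then $f\sim\Dno$ is $\eps$-far from $k$-monotone with probability at least $9/10$.
\end{lemma}

The proof is in Section~\ref{sec:no1}.

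\begin{proof}[Proof of Theorem~\ref{thm:general}]
Compare both distributions with the experiment that uses a fresh uniform value of $U$ for each of the $s$ examples. The total variation distance is at most $2s^2\kappa^D$ for $\Dyes$, by Lemma~\ref{lem:noise}. For $\Dno$ it is at most the probability of a repeated point, which is at most $s^2n^{-d}\le s^2\kappa^D$. Fact~\ref{fact:yao} gives
\[
\SC\ge\tfrac14\kappa^{-D/2}\ge\tfrac14(1+\beta n)^{c_0d/4}.
\]
Finally, $1+\beta n\ge\min\{n,1+\lambda\}^{\gamma^{5/2}/64}$ by Bernoulli's inequality.
\end{proof}

\subsection{Monotone Noise: Proof of Lemma~\ref{lem:noise}}\label{sec:noise}

\begin{proof}
We take minima of exponential variables over down-sets, as in Cohen's reachability sketches \cite{Coh97}. Let $\omega(u)=e^{\beta u/2}$ for $u\in[n]$, let $\omega(-1)=0$, and put $\pi(v)=\prod_i(\omega(v_i)-\omega(v_i-1))$. Then
\[
W(x):=\sum_{v\preceq x}\pi(v)=e^{\beta|x|/2}.
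\]
Let $E_v$ be independent exponential variables of rate $\pi(v)$, and set $X(x)=W(x)\min_{v\preceq x}E_v$. Each $X(x)$ is exponential of rate $1$, and $\beta|x|/2-\ln X(x)$ is monotone. Take an independent copy $X'$, write $\bar x_i=n-1-x_i$, and define
\[
\Lambda(x)=\ln X'(\bar x)-\ln X(x).
\]
The function $\beta|x|/2+\ln X'(\bar x)$ is also monotone, and the logarithm of a ratio of two independent rate-$1$ exponentials is logistic. This proves item 1.

For item 2, fix the points and order them so that $W(x^1)\le\dots\le W(x^s)$. In the minimum defining $X(x^a)$, replace $E_v$ by a fresh copy whenever $v\preceq x^b$ for some $b<a$. The resulting $s$ variables are independent and have the original marginals. The $a$-th one changes only if the old or the new minimum is attained at a replaced index. This has probability at most
\[
2\sum_{b<a}\frac{W(x^a\wedge x^b)}{W(x^a)}\le2\sum_{b<a}\frac{W(x^a\wedge x^b)}{\sqrt{W(x^a)W(x^b)}}=2\sum_{b<a}e^{-\beta\|x^a-x^b\|_1/4}.
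\]
Summing over $a$ and averaging over the points gives at most $s^2\kappa^D$. The same holds for $X'$.

The term $u=v$ gives $\kappa\ge1/n$, and a geometric series gives $\kappa\le\frac1n(1+8/\beta)$. Convexity and $\E|u-v|=(n^2-1)/(3n)\ge n/4$ give $\kappa\le1-\frac14(1-e^{-\beta n/4})$. For the last assertion, use this bound when $\beta n\le100$, and $\kappa\le9/(\beta n)$ otherwise.
\end{proof}

\subsection{Functions Drawn from $\Dno$ are Far: Proof of Lemma~\ref{lem:no1}}\label{sec:no1}

\begin{proof}
Let $N=|B|n^m$ be the number of points with address in $B$. Their labels are independent. Since $q\le r$, each label takes any given value with probability at most $1/q$. On the fiber of $x$, the labels lie in a fixed set $V_x$ of size at most $Q=\lfloor6/\gamma\rfloor$.

The grid $[n]^m$ can be partitioned into as many chains as its largest level has points \cite{BTK51}, and that number is $O(n^{m-1}/\sqrt m)$ \cite{MR08}. So our $N$ points split into $J=O(N/(n\sqrt d))$ chains, each inside one fiber.

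Let $g$ be $k$-monotone. On the fiber of $x$, compose $g$ with a monotone map onto $V_x$ that fixes $V_x$. This keeps each chain $k$-monotone and loses no agreement with $f$. By Fact~\ref{fact:zigzag}, the number of possible results on a chain of $L$ points is at most
\[
\binom{L+kQ}{L}=\sum_j\binom Lj\binom{kQ}j\le\sum_j\frac{(kQL)^j}{j!^2}\le e^{2\sqrt{kQL}}.
\]
By Cauchy--Schwarz there are at most $e^{2\sqrt{kQJN}}$ results in all. For small $c$ this is at most $e^{\gamma^2N/16}$.

By Hoeffding's inequality, each result agrees with $f$ on more than $(1/q+\gamma/4)N$ points with probability at most $e^{-\gamma^2N/8}$. Also $N\ge n^m\ge n\sqrt d/3\ge1/(3c)$, so the union bound $e^{-\gamma^2N/16}$ is at most $1/10$ for small $c$. Outside this event, the distance of $f$ from every $k$-monotone function is at least $p_0(1-1/r-\gamma/2)\ge\eps$.
\end{proof}

\section{Lower Bound with the Sharp Exponent}\label{sec:sharp}

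We now prove the lower bound in Theorem~\ref{thm:sharp}. Fix a multiple $h$ of $4$ with $h\ge20/\delta$. Throughout, $d$, $\lambda$ and $1/\eps$ are large in terms of $k$ and $h$. Set
\[
m=\lfloor d/h\rfloor,\qquad D=d-m,\qquad b=m^{-2/h},\qquad\Delta=b\sqrt m,\qquad w=150k\Delta.
\]
The main ingredient is the following lemma, proved in Section~\ref{sec:poly}.

\begin{lemma}[Polynomial Noisy Halfspace]\label{lem:poly}
For large $m$ there is $H\colon\RR\times[-b,b]^m\to\RR$ such that
\begin{enumerate}
\item for every $\theta$, the function $\sigma(H(\theta,v))$ is a polynomial in $v$ of degree less than $h$ in each variable;
\item $|H(\theta,v)-\theta-\sum_iv_i|\le b/4$ and $\partial_\theta H\ge1/2$ everywhere.
\end{enumerate}
\end{lemma}

We also need two distributions with matching moments. Lagrange interpolation at $h^2+1$ distinct points $t_j\in[1/2,1]$ gives reals $c_j$ such that $P(-1)=\sum_jc_jP(t_j)$ for all polynomials $P$ of degree at most $h^2$. Move the terms with $c_j<0$ to the left and normalize. This gives finitely supported probability distributions $\mu_{\mathtt{yes}}$ on $[1/2,1]$ and $\mu_{\mathtt{no}}$ on $\{-1\}\cup[1/2,1]$ whose first $h^2$ moments agree. Their common mean $\bar a$ lies in $[1/2,1]$. Thus $\mu_{\mathtt{no}}$ gives positive probability both to $-1$ and to some $a^*\in[1/2,1]$.

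\subsection{The Distributions $\Dyes$ and $\Dno$}

Write points as $(x,y)\in[n]^D\times[n]^m$ and let $z_i=\one(y_i\ge n/2)$. Under the uniform measure the $z_i$ are independent bits with mean $p\in[1/3,1/2]$. A constant $c=c(k,h)>0$ and a deterministic offset $\theta^*\in\RR$ will be chosen in Section~\ref{sec:no2}. Put
\[
N=\min\{n,\lfloor c\lambda\rfloor\},\qquad\beta=c\lambda\Delta/n,\qquad\cell(x)=\lfloor Nx/n\rfloor\in[N]^D,
\]
and, for $t=1,\dots,r-1$,
\[
\theta(x)=2\beta|x|+2w|\cell(x)|,\qquad\theta_t(x)=\theta(x)-\theta^*-2wt,\qquad S_t(x,y)=\theta_t(x)+b\bar a|z|.
\]
Draw $\Lambda$ from Lemma~\ref{lem:noise}. Independently, give each cell a vector $a\in\RR^m$, with all entries drawn independently from $\mu_{\mathtt{yes}}$ under $\Dyes$ and from $\mu_{\mathtt{no}}$ under $\Dno$. Writing $a$ for the vector of $\cell(x)$, define
\[
f_t(x,y)=\begin{cases}0&\text{if }S_t<-w,\\
\one\big(H(\theta_t(x),(ba_iz_i)_i)+\Lambda(x)>0\big)&\text{if }-w\le S_t<w,\\
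1&\text{if }S_t\ge w,\end{cases}
\]
and let $f=\sum_{t=1}^{r-1}f_t$. We call $\{-w\le S_t<w\}$ the $t$-th \emph{window}. The windows are deterministic and disjoint, and $f=t-1+f_t$ on the $t$-th one.

\begin{lemma}\label{lem:yes2}
Every $f$ drawn from $\Dyes$ is monotone.
\end{lemma}

\begin{proof}
Increase one coordinate by $1$. Since $S_t$ is monotone, $f_t$ could decrease only if both points lie in the $t$-th window. They then lie in the same cell, because changing cells raises $S_t$ by at least $2w$. If an address coordinate was increased, then $H$ rises by at least $\beta$ and $\Lambda$ falls by at most $\beta$. If some $z_i$ changed, then $H$ rises by at least $ba_i-b/2\ge0$. Otherwise nothing changes.
\end{proof}

\begin{lemma}\label{lem:no2}
For suitable $c$ and $\theta^*$, the function $f\sim\Dno$ is $\eps$-far from $k$-monotone with probability at least $9/10$.
\end{lemma}

\begin{lemma}\label{lem:tv2}
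Let $\nu=\lceil n/N\rceil/n$. The laws of $s$ examples under $\Dyes$ and $\Dno$ have total variation distance at most $4s^2\kappa^D+s^{h+1}\nu^{Dh}$.
\end{lemma}

These are proved in Sections~\ref{sec:no2} and~\ref{sec:tv2}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}]
Let $\alpha=8/h$. Since $\lambda\ge1$ and $\lambda\sqrt d\ge\Gamma^2$,
\[
\beta n=\Omega_{k,h}\big(\lambda d^{1/2-2/h}\big)\ge\Omega_{k,h}\big(d^{2/h}\big)\,\Gamma^{2(1-\alpha)}.
\]
Also $1/n\le2^{-\alpha}\Gamma^{-2(1-\alpha)}$. Hence, for large $d$,
\[
\kappa\le\frac1n+\frac8{\beta n}\le\Gamma^{-2(1-\alpha)}.
\]
For large $\lambda$ we have $\nu\le\max\{1/n,4/(c\lambda)\}\le\Gamma^{-(1-\alpha)}$. By Fact~\ref{fact:yao}, one of the two terms in Lemma~\ref{lem:tv2} is at least $1/8$ when $s=\SC$. Therefore
\[
\SC\ge\tfrac16\Gamma^{(1-\alpha)Dh/(h+1)}\ge\tfrac16\Gamma^{(1-10/h)d}\ge\Gamma^{(1-\delta)d},
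\]
where the last step uses $\Gamma\ge\sqrt2$ and that $d$ is large.
\end{proof}

\subsection{A Polynomial Noisy Halfspace: Proof of Lemma~\ref{lem:poly}}\label{sec:poly}

\begin{proof}
We start from the classical Mellin inversion formula
\[
\sigma(t)=\frac1{2\mathrm i}\int_{\Re\zeta=1/2}\frac{e^{\zeta t}}{\sin\pi\zeta}\,d\zeta .
\]
We will replace each factor $e^{\zeta v_i}$ by a Taylor polynomial and damp the large values of $\zeta$. Let $T(u)=\sum_{j<h}u^j/j!$ and consider the entire function
\[
G(\zeta)=e^{-2\zeta^h/m}\prod_{i=1}^mT(v_i\zeta)e^{-v_i\zeta}.
\]
We claim that, uniformly in $v\in[-b,b]^m$,
\begin{equation}\label{eq:G}
|G(\zeta)-1|=O_h(|\zeta|^h/m)\qquad\text{whenever }|\Re\zeta|\le3/2.
\end{equation}
The identity $1-T(u)e^{-u}=\frac{u^h}{(h-1)!}\int_0^1\tau^{h-1}e^{-\tau u}\,d\tau$ gives $|T(u)e^{-u}-1|\le|u|^h$ for $|\Re u|\le3/2$. Since $mb^h=1/m$, it follows that in the strip
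\[
|G(\zeta)-1|\le e^{3|\zeta|^h/m}-1\qquad\text{and}\qquad|G(\zeta)|\le e^{(|\zeta|^h-2\Re(\zeta^h))/m}.
\]
The first bound proves \eqref{eq:G} when $|\zeta|^h\le m$. As $4$ divides $h$, we have $\zeta^h/|\zeta|^h\to1$ when $\zeta\to\infty$ in the strip. The second bound is therefore $O_h(1)$, which proves \eqref{eq:G} when $|\zeta|^h>m$.

With $t=\theta+\sum_iv_i$, define
\[
g(\theta,v)=\frac1{2\mathrm i}\int_{\Re\zeta=1/2}\frac{e^{\zeta t}G(\zeta)}{\sin\pi\zeta}\,d\zeta
=\frac1{2\mathrm i}\int_{\Re\zeta=1/2}\frac{e^{\zeta\theta-2\zeta^h/m}\prod_iT(v_i\zeta)}{\sin\pi\zeta}\,d\zeta .
\]
This is real by conjugation symmetry. The second expression shows that it is a polynomial of degree less than $h$ in each $v_i$.

The integral for $g-\sigma(t)$ has integrand $e^{\zeta t}(G(\zeta)-1)/\sin\pi\zeta$. It decays exponentially in $|\Im\zeta|$ and has no pole at $0$. If $t\le0$, move the contour to $\Re\zeta=3/2$, crossing only the pole at $1$. If $t>0$, move it to $\Re\zeta=-3/2$, crossing only the pole at $-1$. By \eqref{eq:G}, both the residue and the new integral are $O_h(e^{-|t|}/m)$. The same argument with an extra factor $\zeta$ gives the same bound for $\partial_\theta g-\sigma'(t)$.

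Each of $\sigma(t)$, $1-\sigma(t)$ and $\sigma'(t)=\sigma(t)(1-\sigma(t))$ is at least $e^{-|t|}/4$. So $g$, $1-g$ and $\partial_\theta g$ equal these three quantities up to factors $1+O_h(1/m)$. In particular $0<g<1$, and $H=\ln\frac g{1-g}$ satisfies $H=t+O_h(1/m)$ and $\partial_\theta H=1+O_h(1/m)$. Since $1/m=o(b)$, the lemma follows.
\end{proof}

\subsection{$\Dyes$ and $\Dno$ are Hard to Distinguish: Proof of Lemma~\ref{lem:tv2}}\label{sec:tv2}

\begin{proof}
In both experiments, replace the sampled values of $\Lambda$ by independent logistic variables. By Lemma~\ref{lem:noise}, this costs $4s^2\kappa^D$ in total. Each cell has measure at most $\nu^D$, so some cell receives more than $h$ samples with probability at most $s^{h+1}\nu^{Dh}$. Fix sample points for which this does not happen.

Given the coefficient vectors, the labels are now independent. Outside the windows they are deterministic. In the $t$-th window the label is $t$ with probability $\sigma(H(\theta_t(x),(ba_iz_i)_i))$, and $t-1$ otherwise. By Lemma~\ref{lem:poly}, the probability of any sequence of labels is a polynomial of degree at most $h^2$ in each coefficient. The coefficients are independent and their first $h^2$ moments match. So this polynomial has the same expectation in the two experiments.
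\end{proof}

\subsection{Functions Drawn from $\Dno$ are Far: Proof of Lemma~\ref{lem:no2}}\label{sec:no2}

Call an address $x$ \emph{active} if $|\theta_t(x)+b\bar apm|\le\Delta$ for some $t$. Let $a$ be the vector of its cell, and put $I^-=\{i:a_i=-1\}$ and $I^+=\{i:a_i=a^*\}$. An active address is \emph{good} if
\[
|\Lambda(x)|\le\Delta,\qquad\Big|\sum_i(a_i-\bar a)\Big|\le6\sqrt m,\qquad|I^\pm|\ge\tfrac12\E|I^\pm|.
\]

\begin{claim}\label{clm:fiber}
There is $c_1=c_1(k,h)>0$, independent of $c$ and $\theta^*$, such that $f$ is $c_1$-far from $k$-monotone on the fiber of every good address.
\end{claim}

\begin{proof}
Let $J$ be the complement of $I^+\cup I^-$. By Chebyshev's inequality, at least half of the settings of $y_J$ make both $\sum_{i\in J}a_i(z_i-p)$ and $\sum_{i\in J}(z_i-p)$ at most $\sqrt m$ in absolute value. Fix such a setting, and let
\[
A=\frac{a^*}{\sqrt m}\sum_{i\in I^+}(z_i-p),\qquad B=\frac1{\sqrt m}\sum_{i\in I^-}(z_i-p).
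\]
For the $t$ that makes $x$ active,
\[
\theta_t+b\sum_ia_iz_i=(\theta_t+b\bar apm)+bp\sum_i(a_i-\bar a)+b\sum_{i\in J}a_i(z_i-p)+\Delta(A-B).
\]
The first three terms on the right total at most $5\Delta$ in absolute value. Lemma~\ref{lem:poly} and the analogous expansion of $S_t$ give
\begin{equation}\label{eq:AB}
|H+\Lambda(x)-\Delta(A-B)|\le7\Delta,\qquad|S_t|\le(2+2|A|+|B|)\Delta.
\end{equation}
For $j=1,\dots,k+1$, let $Y_j$ be the set of settings of $y_{I^+\cup I^-}$ with
\[
B-20j\in[0,1]\qquad\text{and}\qquad A-20j+9(-1)^j\in[0,1].
\]
The variables $A$ and $B$ are independent and $|I^\pm|=\Omega_h(m)$. By the Berry--Esseen theorem, each $Y_j$ has measure at least some $2c_1(k,h)>0$. By \eqref{eq:AB}, on $Y_j$ we have $|S_t|\le(60k+83)\Delta<w$. Moreover $A-B\ge8$ for odd $j$ and $A-B\le-8$ for even $j$. So $f=t$ on $Y_j$ for odd $j$, and $f=t-1$ for even $j$.

The ranges of $A$ and of $B$ both increase strictly with $j$. We can therefore couple uniform points $y^j\in Y_j$ so that they form a chain, as follows. Give each coordinate a uniform value below $n/2$ and a uniform value at least $n/2$. Order $I^+$ and $I^-$ at random. For each $j$, draw the numbers of ones of $z$ in $I^+$ and $I^-$ from their law on $Y_j$. Let $y^j$ use the upper values on the initial segments of these lengths, and the lower values elsewhere.

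This chain is always alternating for $f$. Every $k$-monotone $g$ thus satisfies $\sum_j\Pr[f\ne g\mid Y_j]\ge1$, and so differs from $f$ on measure at least $2c_1$. Averaging over $y_J$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:no2}]
We first choose $\theta^*$. The standard deviation of $\theta(x)$ is at most $\sqrt d(\beta n+wN)\le2cwrk/\eps$. So at least $3/4$ of the addresses have $\theta(x)$ in a fixed interval of length $8cwrk/\eps$. For each such $x$, the offsets that make it active form a set of measure $2\Delta(r-1)\ge\Delta r$. All these sets lie in one interval of length $8cwrk/\eps+2wr$, which is at most $10cwrk/\eps$ when $\eps\le c$. By averaging, some $\theta^*$ makes the fraction of active addresses at least
\[
\frac34\cdot\frac{\Delta\eps}{10cwk}=\frac{\eps}{2000ck^2}.
\]
Since $\Delta\to\infty$, Chebyshev's inequality shows that an active address fails to be good with probability at most $1/36+o(1)\le1/20$. By Markov's inequality, with probability at least $9/10$ at least half of the active addresses are good. Claim~\ref{clm:fiber} then gives distance at least $c_1\eps/(4000ck^2)$. Take $c=c_1/(4000k^2)$.
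\end{proof}

\section{Testing Upper Bound for Monotonicity}

This section proves Theorem~\ref{thm:tester}. We have $f=\sum_{t=1}^{r-1}\one(f\ge t)$. If $f$ is monotone then so is each summand, and if $f$ is $\eps$-far then some summand is $(\eps/r)$-far. We test each summand $O(\log r)$ times and take majorities. It therefore suffices to test $f\colon[0,1)^d\to\{0,1\}$, for $\eps\le1/\sqrt d$, with
\begin{equation}\label{eq:goal}
\eps^{-O(1)}\cdot O\big(\eps^{-1}\log^3(2/\eps)\big)^{d/2}
\end{equation}
samples.

\subsection{The Tester}

Let $c>0$ be a small absolute constant, and set
\[
\xi=(c\eps/d)^2,\quad M=\lceil4d/\xi\rceil,\quad L=\lceil\ln M\cdot\ln(16/\xi)\rceil,\quad\tau=c\eps/L,\quad m=\lceil\tau^{-1}\ln(d/\tau^2)\rceil.
\]
Since $d\le\eps^{-2}$, we have $m=O(\eps^{-1}\log^3(2/\eps))$.

Partition $[0,1)$ into consecutive intervals $I_{-m},\dots,I_m$ whose lengths $p_j$ are proportional to $e^{-\tau|j|}$. Cut each into $M$ equal pieces, and let $\Omega$ be the chain of all pieces, weighted by length. Let $\varphi\colon\Omega^d\to[0,1]$ give the average of $f$ on each box. We also regard functions on $\Omega^d$ as step functions on $[0,1)^d$.

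For a function $u$ on $\Omega$, let $Ku$ be $0$ on $I_{-m}$, and on every other $I_j$ let it be the average of $u$ over $I_{j-1}$. Let $K_i$ be $K$ acting in coordinate $i$, and put
\[
P=\frac1d\sum_{i=1}^dK_i,\qquad R=P^L.
\]
Let $\cM_i$ be the cone of real functions on $\Omega^d$ that are monotone in coordinate $i$. The operator $P$ preserves pointwise inequalities and maps $[0,1]$-valued functions to $[0,1]$-valued functions. It also maps nonnegative members of $\cM_i$ into $\cM_i$.

\begin{claim}\label{clm:P}
The operator norms of $K$ on $L^1$ and $L^2$ are at most $e^\tau$. For $u\colon\Omega^d\to[0,1]$ we have $|\E[Pu-u]|\le4\tau/\sqrt d$.
\end{claim}

\begin{proof}
We have $\E[Ku]=\E[\rho u]$, where $\rho=p_{j+1}/p_j=e^{\pm\tau}$ on $I_j$ for $j<m$, and $\rho=0$ on $I_m$. Together with $(Ku)^2\le K(u^2)$, this gives the norm bounds. Since $p_{\pm m}\le\tau^2/d$, we get $|\E\rho-1|=p_{-m}\le\tau^2/d$ and $\mathrm{Var}(\rho)\le4\tau^2+p_m\le5\tau^2$. Hence
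\[
|\E[Pu-u]|\le\E\Big|\frac1d\sum_i\rho(x_i)-1\Big|\le\frac{\tau^2}d+\sqrt{\frac{5\tau^2}d}\le\frac{4\tau}{\sqrt d}.\qedhere
\]
\end{proof}

Draw $x\in\Omega^d$, obtain $x'$ by resampling coordinate $i$, and define
\[
Q_i=\E\big[R\varphi(x)\,(1-\varphi(x'))\,\one(x_i\le x_i')\big].
\]
The tester estimates each $Q_i$ to within $\xi/4$, and accepts if all estimates are at most $\xi/2$. Theorem~\ref{thm:tester} is a consequence of the next three lemmas.

\begin{lemma}\label{lem:complete}
If $f$ is monotone, then $Q_i\le\xi/4$ for every $i$.
\end{lemma}

\begin{proof}
Here $\varphi$ is monotone, so $P\varphi\le\varphi$ and $R\varphi\le\varphi$. Thus $Q_i\le\E[\varphi(1-\varphi)]=\|f-\varphi\|_2^2$. Let $E_j$ average over the pieces in coordinate $j$. These are commuting orthogonal projections, so $\|f-\varphi\|_2^2\le\sum_j\|f-E_jf\|_2^2$. On each axis-parallel line, $f$ is nonconstant on at most one piece. The sum is therefore at most $d/M\le\xi/4$.
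\end{proof}

\begin{lemma}\label{lem:estimate}
For any $f$, the number of samples in \eqref{eq:goal} suffices to estimate all $Q_i$ to within $\xi/4$ with probability $2/3$.
\end{lemma}

\begin{lemma}\label{lem:sound}
If $Q_i\le\xi$ for every $i$, then $f$ is at distance less than $\eps$ from a monotone function.
\end{lemma}

\subsection{Estimating the Statistics: Proof of Lemma~\ref{lem:estimate}}

\begin{proof}
Let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto the functions constant on each $I_j$. Then $K=\Pi K\Pi$. Decompose $L^2(\Omega^d)$ orthogonally into the spaces
\[
V_J=\bigotimes_{i\in J}\ker\Pi\otimes\bigotimes_{i\notin J}\mathrm{im}\,\Pi,\qquad J\subseteq\{1,\dots,d\}.
\]
The operator $K_i$ maps $V_J$ into itself, and vanishes on it if $i\in J$. So $R$ preserves $V_J$ and has norm at most $e^{\tau L}(1-|J|/d)^L\le2e^{-L|J|/d}$ there. Let $V$ be the sum of the $V_J$ with $|J|\le d/\ln M$, and let $\Pi_V$ be the projection onto it. Then
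\[
\|R-R\Pi_V\|\le\xi/8,\qquad\dim V\le2^d(2m+1)^dM^{d/\ln M}=O(m)^d.
\]

We have $Q_i=\langle B_iR\varphi,1-\varphi\rangle$, where $B_iu(x')=\E[u(x)\one(x_i\le x_i')\mid x']$ defines a contraction of $L^2$. Hence $Q_i$ is within $\xi/8$ of $\langle A\varphi,1-\varphi\rangle$, where $A=B_iR\Pi_V$. This operator has norm at most $2$ and rank at most $\dim V$. So its kernel, defined by $Au(y)=\E_x[A(y,x)u(x)]$, satisfies $\E[A(y,x)^2]\le4\dim V$.

We use the usual pair estimator for a quadratic form (compare \cite{BR88,BBBY12}). From $2s$ examples, compute
\[
\frac1{s^2}\sum_{a,b=1}^sA(y^b,x^a)\,f(x^a)\,(1-f(y^b)).
\]
Its mean is $\langle A\varphi,1-\varphi\rangle$. Terms sharing no sample are independent, so its variance is at most
\[
\frac{\|A\varphi\|_2^2+\|A^*(1-\varphi)\|_2^2}s+\frac{\E[A(y,x)^2]}{s^2}\le\frac8s+\frac{4\dim V}{s^2}.
\]
For a suitable $s=O(d\xi^{-2}\sqrt{\dim V})$, Chebyshev's inequality bounds the probability of a deviation above $\xi/8$ by $1/(3d)$. A union bound over $i$ completes the proof.
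\end{proof}

\subsection{Small Statistics Imply Closeness: Proof of Lemma~\ref{lem:sound}}

Here $\dist$ denotes distance in $L^2(\Omega^d)$.

\begin{lemma}[Tensorization]\label{lem:tensor}
Every $g\colon\Omega^d\to\RR$ satisfies $\dist(g,\bigcap_i\cM_i)^2\le\sum_i\dist(g,\cM_i)^2$.
\end{lemma}

\begin{proof}
Let $\pi_j$ be the nearest-point map onto $\cM_j$, and let $D_ju=u-\pi_ju$. As for any closed convex set, $\pi_j$ is nonexpansive and $D_ju$ is the gradient of $\frac12\dist(u,\cM_j)^2$. On each line in direction $j$, the map $\pi_j$ is isotonic regression. Its value at $t$ is $\max_{a\le t}\min_{b\ge t}$ of the weighted average of $u$ over $[a,b]$; see \cite{RWD88}. It therefore preserves pointwise inequalities between parallel lines, and so maps every $\cM_i$ into itself.

For $0\le t\le1$, the map $u\mapsto u-tD_ju=(1-t)u+t\pi_ju$ is thus nonexpansive and preserves $\cM_i$. So it cannot increase the distance to $\cM_i$. Differentiating at $t=0$ gives $\langle D_iu,D_ju\rangle\ge0$.

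Let $\Phi(u)=(\sum_i\|D_iu\|_2^2)^{1/2}$. Where $\Phi>0$, its gradient $\sum_iD_iu/\Phi(u)$ has norm at least $1$, because the cross terms are nonnegative. Fix $0<\eta<1$, and let $u$ minimize $\Phi(u)+\eta\|u-g\|_2$. If $\Phi(u)>0$, a small step against the gradient of $\Phi$ would lower this objective. So $\Phi(u)=0$, which means $u\in\bigcap_i\cM_i$, and $\eta\|u-g\|_2\le\Phi(g)$. Let $\eta\to1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
The implied constants in this proof do not depend on $c$.

\emph{Step 1: one direction at a time.} Fix a line in direction $i$, and let $\xi'$ be the expectation defining $Q_i$, conditioned on this line. Let $h_i$ be $0$ on the longest initial segment over which $R\varphi$ has integral at most $\sqrt{\xi'}$, and $1$ on the rest of the line. Suppose the rest is nonempty and starts at $v$. Then, on this line,
\[
\E[R\varphi\,\one(x_i\le v)]>\sqrt{\xi'},\qquad\E[R\varphi\,\one(x_i\le v)]\cdot\E[(1-\varphi)\one(x_i\ge v)]\le\xi'.
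\]
So in all cases $h_i(1-\varphi)$ has integral at most $\sqrt{\xi'}$ on the line.

Doing this on every line gives a Boolean $h_i\in\cM_i$. Put $e_i=(1-h_i)R\varphi+h_i(1-\varphi)$, which takes values in $[0,1]$. Then
\begin{equation}\label{eq:sandwich}
R\varphi-e_i\le h_i\le\varphi+e_i,\qquad\|e_i\|_1\le2\sqrt\xi=2c\eps/d,
\end{equation}
where the norm bound uses Jensen's inequality.

\emph{Step 2: $R$ barely changes $\varphi$.} By \eqref{eq:sandwich}, $(R\varphi-\varphi)_+\le2e_1$. Applying Claim~\ref{clm:P} $L$ times,
\[
\|\varphi-R\varphi\|_1=\E[\varphi-R\varphi]+2\E(R\varphi-\varphi)_+\le\frac{4L\tau}{\sqrt d}+\frac{8c\eps}d\le\frac{12c\eps}{\sqrt d}.
\]
Let $\ell=\lceil\sqrt d\rceil$. For $t\le\ell$, the norm of $R^t$ on $L^1$ is at most $e^{c\eps\ell}\le2$, since $\eps\le1/\sqrt d$. Telescoping gives $\|\varphi-R^t\varphi\|_1=O(c\eps)$ for all $t\le\ell$.

\emph{Step 3: averaging.} Let $W=\frac1\ell\sum_{t=0}^{\ell-1}R^t$ and $g=W\varphi$. Then $Wh_i\in\cM_i$. Applying $W$ to \eqref{eq:sandwich} gives
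\[
g-\tfrac1\ell(\varphi-R^\ell\varphi)-We_i\le Wh_i\le g+We_i.
\]
Both $\varphi-R^\ell\varphi$ and $We_i$ are bounded by $1$ in absolute value. Therefore
\[
\|g-Wh_i\|_2^2\le\frac2d\|\varphi-R^\ell\varphi\|_1+2\|We_i\|_1=O(c\eps/d).
\]
By Lemma~\ref{lem:tensor}, some monotone $g^*$ has $\|g-g^*\|_2^2=O(c\eps)$.

\emph{Step 4: rounding.} Step 2 gives $\|\varphi-g\|_2^2\le\|\varphi-g\|_1=O(c\eps)$. Since $h_1$ is Boolean, \eqref{eq:sandwich} gives
\[
\|f-\varphi\|_2^2=\E[\varphi(1-\varphi)]\le\|\varphi-h_1\|_1\le\|\varphi-R\varphi\|_1+\|e_1\|_1=O(c\eps).
\]
The monotone function $\one(g^*\ge1/2)$ thus differs from $f$ on measure at most $4\|f-g^*\|_2^2=O(c\eps)$. This is less than $\eps$ for small $c$.
\end{proof}

\section{Learning Upper Bound: Proof of Theorem~\ref{thm:learner}}

\begin{proof}
For $j\ge0$, cut $[0,1)$ at the points $\frac12(a2^{-j})^3$, for $a=0,\dots,2^j$, and at their reflections about $1/2$. These partitions are nested, and the $j$-th has $2^{j+1}$ intervals. Let $E_j$ average over these intervals, and let $E_{i,j}$ do so in coordinate $i$.

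Let $\omega(t)=\min\{t,1-t\}^{2/3}$, so that $\int\omega'=0$ and $\int(\omega')^2\le4$. Let $u$ be a monotone Boolean function of one variable with threshold $t$. If $t\le1/2$, then $\|u-E_ju\|_2^2$ is at most the distance from $t$ to the preceding cut point, which is at most $\frac32(2t)^{2/3}2^{-j}$. By symmetry, for every $t$,
\[
\|u-E_ju\|_2^2\le3\cdot2^{-j}\omega(t)=-3\cdot2^{-j}\int u\,\omega'.
\]
For monotone $u\colon[0,1)^d\to\{0,1\}$, we apply this on every line and use Cauchy--Schwarz:
\begin{equation}\label{eq:scale}
\sum_i\|u-E_{i,j}u\|_2^2\le-3\cdot2^{-j}\,\E\Big[u(x)\sum_i\omega'(x_i)\Big]\le6\cdot2^{-j}\sqrt d.
\end{equation}

Write $f=Z\circ F$ as in Fact~\ref{fact:zigzag}. Let $F_t=\one(F\ge t)$, and let $\mathbf f=(\one(f=v))_{v\in[r]}$. If $x'$ resamples $x_i$ within its interval of the $j$-th partition, then
\[
\|\mathbf f-E_{i,j}\mathbf f\|_2^2=\Pr[f(x)\ne f(x')]\le\sum_{t=1}^{k(r-1)}\Pr[F_t(x)\ne F_t(x')]=2\sum_t\|F_t-E_{i,j}F_t\|_2^2.
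\]
By \eqref{eq:scale}, the sum of the left side over $i$ is at most $12rk2^{-j}\sqrt d$.

Let $W_0=\mathrm{im}\,E_0$ and $W_j=\mathrm{im}(E_j-E_{j-1})$ for $j\ge1$. Let $\mathbf f_{\mathbf j}$ be the component of $\mathbf f$ in $W_{\mathbf j}=\bigotimes_iW_{j_i}$. Let $j_*\ge0$ be least with $2^{j_*}\ge600\lambda$. Summing the last bound over $j\ge j_*$ gives
\[
\sum_{\mathbf j}\|\mathbf f_{\mathbf j}\|_2^2\sum_i(j_i-j_*)_+\le24rk2^{-j_*}\sqrt d\le\frac{\eps d}{25}.
\]
So $\mathbf f$ has squared norm at most $\eps/25$ outside the sum $V$ of those $W_{\mathbf j}$ with $\sum_i(j_i-j_*)_+\le d$. There are at most $\binom{2d}d$ possible vectors $((j_i-j_*)_+)_i$, and each accounts for dimension at most $2^{(j_*+2)d}$. Hence $\dim V=O(1+\lambda)^d$.

Estimate the coefficients of $\mathbf f$ in an orthonormal basis of $V$ by empirical means over $s=\lceil25\dim V/\eps\rceil$ examples. The variances sum to at most $\dim V/s$, so the resulting estimate of $\mathbf f$ has expected squared error at most $2\eps/25$. At each point, predict the value with the largest estimated indicator. A wrong prediction requires squared error at least $1/2$ at that point. The expected Hamming error is thus below $\eps/6$, and Markov's inequality gives the learning bound.

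To test, we use the reduction of \cite{GGR98}. Learn to error $\eps/4$, and reject if no $k$-monotone function is within $\eps/4$ of the hypothesis. Otherwise pick one, and use $O(1/\eps^2)$ new examples to decide whether its distance from $f$ is at most $\eps/2$ or at least $\eps$. Since $1/\eps\le\lambda\sqrt d$, the total number of examples is $O(1+\lambda)^{d+2}$.
\end{proof}

\section{Tight Bounds for Fixed $k$: Proof of Theorem~\ref{thm:cube}}

\begin{proof}
\emph{Upper bound.} The tester rejects if its sample contains an alternating chain of $k+1$ points. Suppose $f$ is $\eps$-far, and take a maximal family of disjoint such chains. Outside their union $f$ is $k$-monotone, and this restriction extends by Fact~\ref{fact:zigzag}. So the family has at least $\max\{1,\eps n^d/(k+1)\}$ members.

Draw a Poisson number of examples with mean $pn^d$, where $p=C_k(\eps n^d)^{-1/(k+1)}$. Each chain is seen in full with probability $(1-e^{-p})^{k+1}$, independently of the others. This probability is either at least $9/10$ or $\Omega_k(p^{k+1})$. For large $C_k$, some chain is therefore seen with probability at least $9/10$. Stopping after $10pn^d$ examples loses at most another $1/10$.

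\emph{Lower bound.} Write points as $(x,y)\in\{0,1\}^{d-k}\times\{0,1\}^k$. For small $c_k$ the hypothesis forces $d>k$, and we can fix a set $X$ of $M=\lceil100\cdot2^k\eps2^d\rceil$ addresses in the middle level. Let $b^*=(b_0^*,\dots,b_k^*)=(1,0,1,\dots)$.

Independently for each $x\in X$, draw $b\in\{0,1\}^{k+1}$ and set $f(x,y)=b_{|y|}$. Under $\Dno$, the string $b$ is uniform among those with the same parity as $b^*$. Under $\Dyes$, it is uniform among those with the other parity. Set $f=1-b_k^*$ on addresses above the middle level, and $f=0$ on all remaining addresses.

An alternating chain of $k+1$ points has values $b^*$. Its first address is therefore not below the middle level, and its last is not above it. So the chain lies in the fiber of a single $x\in X$, whose string is $b^*$. This never happens under $\Dyes$. Under $\Dno$, the number of such fibers is binomial with mean $2^{-k}M\ge100\eps2^d\ge100$. By Chebyshev's inequality it is at least $\eps2^d$ with probability at least $9/10$. Each such fiber needs a change, so $f$ is then $\eps$-far.

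Any $k$ bits of $b$ are uniform under both distributions. The labels thus have the same law unless some fiber over $X$ receives $k+1$ of the $s$ samples, which has probability at most $M(s2^{k-d})^{k+1}$. Fact~\ref{fact:yao} gives $\SC=\Omega_k(2^dM^{-1/(k+1)})=\Omega_k((2^{kd}/\eps)^{1/(k+1)})$.
\end{proof}

\end{document}
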